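\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\GMax}{\mathit{GMax}}
\newcommand{\GMin}{\mathit{GMin}}
\newcommand{\Horn}{\mathit{Horn}}
\newcommand{\Lits}{\mathit{1CNF}}
\newcommand{\Krom}{\mathit{2CNF}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Imp}{\mathit{Imp}}
\newcommand{\Aff}{\mathit{Aff}}
\newcommand{\BAff}{\mathit{2Aff}}

\title{Distributing Knowledge into Fragments:\\
A Classification, with Tight Bounds for Horn Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
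\maketitle

\begin{abstract}
A knowledge base is distributable into a fragment of propositional logic if
it results from merging bases of that fragment under a constraint of that
fragment. Haret, Mailly and Woltran introduced this notion and asked which
knowledge bases are distributable under Hamming distance, whether new atoms
are needed, and how many bases it takes. We give a classification for sum,
leximax and leximin aggregation that covers $\Lits$ and every Boolean
co-clone containing the literals. Without new atoms, every knowledge base is
distributable, except under sum in four small fragments, and polynomially
many bases always suffice exactly when the fragment contains all negative or
all positive clauses. For Horn logic on $n$ atoms, again without new atoms,
the worst-case number of bases is $\Theta(n)$, although counting Horn
theories gives only $\Omega(\sqrt n)$. Under sum, with $a$ new atoms that
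must be false in the result, this number is $\Theta(1+n/(a+1))$, and it is
exactly three when $n\ge3$ and $a\ge(n+1)/2$.
\end{abstract}

\section{Introduction}

Merging operators \cite{KP02} combine several knowledge bases into one. When
the inputs come from a fragment of propositional logic, the output may leave
that fragment. Haret, Mailly and Woltran \cite{HMW16} proposed to exploit
this: store a knowledge base as a profile of simple bases, and recover it by
merging. They called this \emph{distribution}, and \emph{simplification} when
the profile has one member.

They proved that with drastic distance every knowledge base is distributable.
For Hamming distance they found two extremes. Under the sum $\Sigma$, merging
never leaves $\Lits$, whereas one $\Krom$ base with new atoms can produce any
knowledge base. In between, little was known. For Horn logic their positive
results cover knowledge bases with two models, and some with three. For
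$\Lits$ they cover two models under leximax ($\GMax$) and pairwise equidistant
models under leximin ($\GMin$). They asked for exact characterizations, for
the role of new atoms, and for the number of bases required.

We address these questions for all fragments in Post's lattice that contain
the literals. Distribution turns out to be possible almost always. What
separates the fragments is the size of the profile.

\paragraph{Related Work.}
Creignou et al.\ \cite{CPRW14} modify merging operators so that the result
stays in a fragment; our classification includes all of their characterizable
fragments. Liberatore \cite{Lib14} studies another inverse problem, in which
the bases are given and their weights are sought. We know of no published
improvement on the distribution results of \cite{HMW16}.

Alekseev \cite{Ale89} showed that there are
$2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ Horn theories on $n$ atoms; see
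Pippenger \cite{Pip98} for an entropy proof. This implies that
$\Omega(\sqrt n)$ Horn bases are sometimes needed without new atoms, and
counting whole theories gives no more. Our linear bound uses Lubell's random
chains \cite{Lub66} and the idea of containers, which goes back to Kleitman
and Winston \cite{KW82}; see \cite{BTW16} for its use in the Boolean lattice.
Three other familiar ideas appear below: making a function monotone layer by
layer, as with slice functions \cite{Ber82}; perturbing a neutral profile, in
the spirit of McGarvey \cite{McG53}; and submodularity as a limit on
expressiveness, as in valued constraint satisfaction \cite{CCJK06}.

\paragraph{Main Contributions.}
All results concern Hamming distance. For each of the fragments above, and
for $\Lits$, we determine whether distribution without new atoms takes
polynomially many bases, takes exponentially many, or can be impossible
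(Theorem~\ref{thm:class}). In particular, every knowledge base is
$\Horn$-distributable under $\Sigma$, $\GMax$ and $\GMin$, and
$\Lits$-distributable under $\GMax$ and $\GMin$. This settles the five open
distributability entries in the summary table of \cite{HMW16}. For Horn logic
under $\Sigma$ we find, up to constant factors, the whole trade-off between
bases and new atoms (Theorem~\ref{thm:horn}). Its lower bound is our main
technical result, and holds for any aggregation function. Finally, we classify
the fragments in which every knowledge base is distributable, or simplifiable,
when new atoms are unlimited (Theorem~\ref{thm:new}).

\section{Background}

\paragraph{Fragments of Propositional Logic.}
Throughout, $\U$ is a set of $n\ge1$ atoms and $\LL$ is full propositional
logic. We identify an interpretation with its set of true atoms. A knowledge
base (KB) $K$ is a finite set of formulas, read conjunctively, and $\Mod(K)$
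is its set of models. A clause is \emph{negative} (\emph{positive}) if all
its literals are, and \emph{Horn} (\emph{dual Horn}) if it has at most one
positive (negative) literal. The models of a Horn KB are closed under
intersection. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

\begin{definition}
A fragment is \emph{standard} if it is $\Lits$ (conjunctions of literals), or
if, up to equivalence, it contains all literals and all equivalences
$p\leftrightarrow q$ and is closed under conjunction, substitution of atoms
for atoms, and existential quantification of atoms.
\end{definition}

Fragments of the second kind are the Boolean co-clones containing the
literals. By Post's classification \cite{Pos41}, in the form given in
\cite{CKZ08}, each consists of the conjunctions of literals, equivalences,
and formulas of one of the following types:
\begin{itemize}
\item none ($\Eq$); implications $p\to q$ ($\Imp$); exclusive disjunctions
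$p\oplus q$ ($\BAff$); parity equations ($\Aff$); binary clauses ($\Krom$);
\item negative clauses, either of length at most a fixed $k\ge2$ or of any
length, with or without implications; and likewise for positive clauses;
\item Horn clauses; dual Horn clauses; all clauses.
\end{itemize}
The model sets of $\Imp$ are exactly those closed under union and
intersection. A standard fragment is \emph{wide} if it contains all negative
clauses or all positive clauses, and \emph{narrow} otherwise.

\paragraph{Merging Operators.}
A profile is a non-empty tuple $E=(K_1,\dots,K_m)$ of consistent KBs. The
Hamming distance $H(x,y)$ is the number of atoms on which $x$ and $y$ differ,
and $H(x,K)=\min_{y\in\Mod(K)}H(x,y)$. For a constraint $\mu$ and an
aggregation function $\otimes$, the models of $\Delta^{H,\otimes}_\mu(E)$ are
the models $x$ of $\mu$ that minimize
$\otimes(H(x,K_1),\dots,H(x,K_m))$. Here $\Sigma$ adds the distances, while
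$\GMax$ and $\GMin$ sort them in decreasing and increasing order,
respectively, and compare the results lexicographically. The three functions
induce the same order if $m=1$, or if all distances are $0$ or $1$.

\section{Main Concepts and General Results}

We refine the definition of \cite{HMW16} by counting bases and atoms.

\begin{definition}\label{def:dist}
A KB $K$ over $\U$ is \emph{$\LL'$-distributable w.r.t.\
$\Delta^{H,\otimes}$ with $m$ bases and $a$ new atoms} if there are a set $A$
of $a$ atoms outside $\U$, a profile $E$ of at most $m$ $\LL'$-KBs, and
$\mu\in\LL'$, both over $\U\cup A$, such that
\[
\Mod(\Delta^{H,\otimes}_\mu(E))=\Mod(K)\subseteq2^{\U}.
\]
It is \emph{$\LL'$-simplifiable} if this holds with $m=1$. We let
$b^{\otimes}_{\LL'}(n,a)$ be the least $m$ that works for all KBs over $\U$,
or $\infty$ if there is none.
\end{definition}

Thus the new atoms are false in every model of the result, as in the $\Krom$
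construction of \cite{HMW16}. Our negative results about new atoms refer to
this convention.

An inconsistent KB is obtained with $\mu=\bot$. So from now on $K$ is
consistent, and we put
\[
f(x)=[x\notin\Mod(K)]\qquad(x\subseteq\U).
\]
In all our constructions $\mu=\bigwedge_{z\in A}\neg z$, which is $\top$ when
there are no new atoms.

\begin{example}\label{ex:parity}
Let the models of $K$ be the subsets of $\{p,q,r\}$ of even size. Take the
Horn KBs
\[
K_1=K_2=\{p\to z_1,\ q\to z_1,\ r\to z_1,\ p\wedge q\wedge r\to z_2\},
\qquad K_3=\{p\wedge q\wedge r\}.
\]
The distances from a model $x$ of $\mu=\neg z_1\wedge\neg z_2$ are
\[
\begin{array}{c|ccc|c}
|x|&K_1&K_2&K_3&\Sigma\\\hline
0&0&0&3&3\\
1&1&1&2&4\\
2&1&1&1&3\\
3&2&2&0&4
\end{array}
\]
so merging under $\Sigma$ returns $K$. We will see that two Horn bases cannot
do this.\hfill$\diamond$
\end{example}

Our first result classifies distribution over the original alphabet.

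\begin{theorem}\label{thm:class}
Let $\LL'\ne\LL$ be a standard fragment, let
$\otimes\in\{\Sigma,\GMax,\GMin\}$, and let $b(n)=b^{\otimes}_{\LL'}(n,0)$.
\begin{enumerate}
\item If $\LL'$ is wide, then $b(n)=\Omega(n)$ and $b(n)=O(n^2)$. For Horn
and dual Horn, $b(n)=\Theta(n)$.
\item If $\otimes=\Sigma$ and $\LL'\in\{\Lits,\Eq,\Imp,\BAff\}$, then
$b(n)=\infty$ for $n\ge3$.
\item In all other cases, $b(n)=2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

In Horn logic, new atoms reduce the number of bases to a constant under
$\Sigma$, but not under the other two functions.

\begin{theorem}\label{thm:horn}
Uniformly in $n\ge1$ and $a\ge0$,
\[
b^{\Sigma}_{\Horn}(n,a)=\Theta\Bigl(1+\frac{n}{a+1}\Bigr).
\]
If $n\ge3$ and $a\ge(n+1)/2$, then $b^{\Sigma}_{\Horn}(n,a)=3$. If $n\ge3$
and $\otimes\in\{\GMax,\GMin\}$, then
$b^{\otimes}_{\Horn}(n,a)\ge\sqrt{(n-2)/2}$ for every $a$.
\end{theorem}

\begin{theorem}\label{thm:new}
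Let $\LL'$ be a standard fragment, let $\otimes\in\{\Sigma,\GMax,\GMin\}$,
and allow any number of new atoms.
\begin{enumerate}
\item Every KB is $\LL'$-distributable w.r.t.\ $\Delta^{H,\otimes}$, unless
$\otimes=\Sigma$ and $\LL'\in\{\Lits,\Eq,\Imp\}$. Under $\Sigma$, the KBs
distributable into $\Eq$, or into $\Imp$, are exactly those expressible in
$\Imp$.
\item Every KB is $\LL'$-simplifiable if and only if $\LL'\ne\BAff$ and
$\LL'$ is not contained in $\Horn$.
\end{enumerate}
\end{theorem}

Together with the result of \cite{HMW16} on $\Lits$ under $\Sigma$, the first
part identifies the distributable KBs in every standard fragment. The proofs
of the three theorems are assembled in Section~\ref{sec:proofs}. One
ingredient is a simple count.

\begin{proposition}\label{prop:count}
If $\LL'$ is narrow, then $b^{\otimes}_{\LL'}(n,0)\ge2^n/n^{O(1)}$ for every
$\otimes$.
\end{proposition}
\begin{proof}
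A consistent $\LL'$-KB is given by clauses of bounded length or by at most
$n$ parity equations. So there are $2^{n^{O(1)}}$ model sets, and at most $m$
bases and a constraint produce at most $2^{(m+1)n^{O(1)}}$ results. There are
$2^{2^n}-1$ non-empty model sets to produce.
\end{proof}

\section{Hamming Distance and Specific Fragments}

We go from the weakest fragments to the strongest.

\subsection{The 1CNF Fragment}

Both lexicographic orders depend only on how often each distance occurs. We
record these numbers in a polynomial, start from a profile for which the
polynomial is the same at every interpretation, and perturb it at the
non-models of $K$.

\begin{proposition}\label{prop:lits}
For $\otimes\in\{\GMax,\GMin\}$, every KB is $\Lits$-distributable w.r.t.\
$\Delta^{H,\otimes}$ with $4^n$ bases and no new atoms.
\end{proposition}
\begin{proof}
For $y\subseteq S\subseteq\U$, let $B_{S,y}$ be the $\Lits$-KB whose models
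are the $x$ with $x\cap S=y$. Let $\nu(S,y)\le2^{n-|S|}$ be the number of
non-models $\omega$ of $K$ with $S\setminus\omega=y$. For a sign
$\sigma=\pm1$, let $E$ contain $B_{S,y}$ with the non-negative multiplicity
\[
2^{n-|S|}+\sigma(-1)^{n-|S|}\nu(S,y).
\]
Let $\xi$ be an indeterminate. For every $x\subseteq\U$,
\[
\sum_{S,y}2^{n-|S|}\xi^{H(x,B_{S,y})}
=\sum_S2^{n-|S|}(1+\xi)^{|S|}=(3+\xi)^n.
\]
Also, $H(x,B_{S,S\setminus\omega})$ counts the atoms of $S$ on which $x$ and
$\omega$ agree, so
\[
\sum_S(-1)^{n-|S|}\xi^{H(x,B_{S,S\setminus\omega})}
=\prod_{p\in\U}\bigl(\xi^{[x,\,\omega\text{ agree on }p]}-1\bigr)
=(\xi-1)^n[x=\omega].
\]
Summing over the non-models $\omega$, we get
\[
\sum_{B\in E}\xi^{H(x,B)}=(3+\xi)^n+\sigma(\xi-1)^nf(x).
\]
At $\xi=1$ this shows that $E$ has $4^n$ members. All models of $K$ have the
same multiset of distances. For $\GMax$ take $\sigma=1$: a non-model then has
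one more occurrence of the largest possible distance $n$. For $\GMin$ take
$\sigma=(-1)^{n+1}$: a non-model then has one fewer occurrence of $0$. In
both cases the non-models are strictly worse.
\end{proof}

\subsection{The Other Narrow Fragments}

We begin with the two obstructions to distribution under $\Sigma$.

\begin{proposition}\label{prop:imp}
Let $\LL'\in\{\Eq,\Imp\}$. With or without new atoms, $K$ is
$\LL'$-distributable w.r.t.\ $\Delta^{H,\Sigma}$ if and only if it is
expressible in $\Imp$.
\end{proposition}
\begin{proof}
Checking one atom at a time gives
\[
H(x\cap x',y\cap y')+H(x\cup x',y\cup y')\le H(x,y)+H(x',y').
\]
Let $y,y'$ be models of an $\Imp$-KB $B$ nearest to $x,x'$. Since $y\cap y'$
and $y\cup y'$ are models too,
\[
H(x\cap x',B)+H(x\cup x',B)\le H(x,B)+H(x',B).
\]
Sum this over the profile. If $x$ and $x'$ are optimal models of
$\mu\in\Imp$, then $x\cap x'$ and $x\cup x'$ satisfy $\mu$, and the inequality
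forces both to be optimal. So the result is expressible in $\Imp$.

Conversely, write $K$ as a set of literals and implications between distinct
atoms. Make each literal a base. Replace each $p\to q$ by the two bases
$\{p\leftrightarrow q\}$ and $\{\neg p\wedge q\}$, whose distances from $x$
add up to $1+2[x\not\models p\to q]$. The total is minimal exactly on
$\Mod(K)$.
\end{proof}

A consistent $\BAff$-KB fixes some atoms and partitions the others into
\emph{classes}. Each class independently takes one of two complementary
assignments.

\begin{proposition}\label{prop:baff}
Without new atoms, $\{p\vee q\vee r\}$ is not $\BAff$-distributable w.r.t.\
$\Delta^{H,\Sigma}$ over any $\U\supseteq\{p,q,r\}$. With new atoms, every KB
is.
\end{proposition}
\begin{proof}
Suppose $E$ and $\mu$ distribute the clause. A proper affine subset of
$2^{\U}$ contains at most half of the interpretations, so $\mu\equiv\top$.
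The contribution of a class to $H(x,B)$ is unchanged when $x$ is
complemented. Hence
\[
\ell(x)=\sum_{B\in E}\bigl(H(x,B)-H(\U\setminus x,B)\bigr)
\]
is a real polynomial of degree at most one in the truth values. It vanishes
whenever $x$ and $\U\setminus x$ both satisfy the clause, that is, on three
quarters of the interpretations. But $\ell(\emptyset)>0$, and a non-zero
polynomial of degree at most one vanishes on at most half of them.

For the second claim we may assume $n\ge2$. Take $|A|=n-2$. For each
$\omega\in\Mod(K)$ use two $\BAff$-KBs, with model sets $\{\omega\}$ and
$\{\omega\cup A,\ \U\setminus\omega\}$. If $x\subseteq\U$ and
$h=H(x,\omega)$, their distances from $x$ add up to
$h+\min(h+n-2,\,n-h)=n-2[x=\omega]$. The total is a constant plus $2f(x)$.
\end{proof}

\begin{proposition}\label{prop:narrow}
If a standard fragment contains all parity equations, all negative binary
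clauses, or all positive binary clauses, then every KB is distributable into
it w.r.t.\ $\Delta^{H,\Sigma}$ with $O(6^n)$ bases and no new atoms.
\end{proposition}
\begin{proof}
In the first case, for each $\omega\in\Mod(K)$ and each non-empty
$S\subseteq\U$, take the equation $|x\cap S|\equiv|\omega\cap S|\pmod2$ as a
base. Each violated equation contributes distance $1$, and their number is
\begin{equation}\label{eq:aff}
2^{n-1}\bigl(|\Mod(K)|-1+f(x)\bigr).
\end{equation}

Exchanging true and false preserves $H$, so it remains to treat negative
binary clauses. Say that a function on $2^{\U}$ has \emph{cost} $m$ if, up to
an additive constant, it is a sum of distances to at most $m$ bases of the
fragment. The functions $\pm|x\cap S|$ have cost $1$. Let
$\zeta_S(x)=[x\cap S=\emptyset]$. The base saying that at most one atom of
$S$ is true has distance $|x\cap S|-1+\zeta_S(x)$, so $\zeta_S$ has cost $2$.

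We show by induction that $-\zeta_S$ has cost $2^{|S|+1}-3$ for
$S\ne\emptyset$. This is clear for $|S|=1$. Otherwise choose distinct
$p,q\in S$ and let $T=S\setminus\{p,q\}$. The function $\pi(x)=[p,q\in x]$ is
the distance to $\{\neg p\vee\neg q\}$. Let $B$ say that
$p\leftrightarrow q$ and that at most one atom of $T\cup\{p\}$ is true. Then
$H(x,B)$ is $|x\cap S|-2$ if $\pi(x)=1$, and $|x\cap S|-1+\zeta_T(x)$
otherwise. Since
$\zeta_T(1-\pi)=\zeta_{T\cup\{p\}}+\zeta_{T\cup\{q\}}-\zeta_S$, we obtain
\[
-\zeta_S(x)=H(x,B)-|x\cap S|+\pi(x)+1
-\zeta_{T\cup\{p\}}(x)-\zeta_{T\cup\{q\}}(x).
\]
The right side has cost $3+2(2^{|S|}-3)$, as claimed.

Finally,
$[x=\omega]=\sum_{T\subseteq\omega}(-1)^{|T|}
\zeta_{T\cup(\U\setminus\omega)}(x)$. So $f$ is a sum of at most $3^n$ terms
$\pm\zeta_S$, and has cost $O(6^n)$.
\end{proof}

The next result extends the $\Krom$ simplification theorem of \cite{HMW16}.

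\begin{proposition}\label{prop:simp}
Allow new atoms. If a standard fragment contains all parity equations or all
positive binary clauses, then every KB is simplifiable in it. The KB
$\{p\vee q\vee r\}$ is not $\BAff$-simplifiable.
\end{proposition}
\begin{proof}
Call a model of a base $B$ \emph{cheap} if it contains the least possible
number $c$ of new atoms. For $x\subseteq\U$ we have $H(x,B)\ge c$, with
equality exactly when $x$ is the restriction to $\U$ of a cheap model. It
suffices to make these restrictions the models of $K$.

With parity equations, introduce a new atom for each equation counted in
\eqref{eq:aff}, and require it to be true exactly when that equation fails.

With positive binary clauses, introduce a new atom equivalent to each
$p\in\U$. For each $\omega\in\Mod(K)$ introduce a block of $|\omega|+1$
mutually equivalent new atoms, one of which is $z_\omega$. Add the clauses
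$z_\omega\vee z_{\omega'}$ for $\omega\ne\omega'$, and $z_\omega\vee p$ for
$p\in\omega$. Let $W$ be the total size of the blocks, and consider a model
with restriction $x$. If all blocks are true, it has $W+|x|$ new atoms.
Otherwise exactly one $z_\omega$ is false, $x\supseteq\omega$, and it has
$W-1+|x\setminus\omega|$ new atoms. The minimum $W-1$ is attained exactly for
$x\in\Mod(K)$.

For $\BAff$, let $\U=\{p,q,r\}$. An affine constraint satisfied by the seven
models of the clause is satisfied by all of $2^{\U}$. So these seven would
have to be the restrictions of the cheap models. Cheap models are found by
minimizing in each class separately, so they form an affine set. The number
of their restrictions is therefore a power of two.
\end{proof}

\subsection{The Horn Fragment: Constructions}

Let $p\in\U$, let $\lambda\in\{p,\neg p\}$, and let $T$ be an upward closed
family of subsets of $\U\setminus\{p\}$. Define the Horn KB
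$B(T,\lambda)=\{\bigwedge y\to\lambda\mid y\in T\}$. Any violation of it is
repaired by flipping $p$, so it is consistent and
\begin{equation}\label{eq:gate}
H(x,B(T,\lambda))=[x\setminus\{p\}\in T]\,[x\not\models\lambda].
\end{equation}
The useful point is that $|x|+f(x)$ is monotone in $x$, whatever $K$ is.

\begin{proposition}\label{prop:upper}
For $\otimes\in\{\Sigma,\GMax,\GMin\}$ we have
$b^{\otimes}_{\Horn}(n,0)\le3n-1$. For $a\ge1$ we have
$b^{\Sigma}_{\Horn}(n,a)\le2\lceil(n+1)/(2a)\rceil+1$.
\end{proposition}
\begin{proof}
Fix $p\in\U$ and put $V=\U\setminus\{p\}$. For $1\le j\le n$, the families
\[
T_j=\{y\subseteq V: |y|+f(y)\ge j\},\qquad
T'_j=\{y\subseteq V: |y|+f(y\cup\{p\})\ge j\}
\]
are upward closed. By \eqref{eq:gate}, the distances from $x$ to the $2n$
bases $B(T_j,p)$ and $B(T'_j,\neg p)$ add up to $|x\cap V|+f(x)$. Adding the
bases $\{q\}$ for $q\in V$ makes the total $n-1+f(x)$. All distances are $0$
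or $1$, so this profile works for all three aggregation functions.

Now let $a\ge1$ and $g(x)=|x|+f(x)$. Partition $\{1,\dots,n+1\}$ into at most
$2\lceil(n+1)/(2a)\rceil$ sets $J$, each consisting of at most $a$ numbers of
the same parity. For each $J$, choose distinct atoms $z_j\in A$ for $j\in J$,
and put
\[
B_J=\Bigl\{\bigwedge y\to z_j\Bigm| j\in J,\ y\subseteq\U,\ g(y)\ge j\Bigr\},
\qquad c_J(x)=|\{j\in J: j\le g(x)\}|.
\]
Adding an atom to $x$ raises $g$ by $0$, $1$ or $2$, so it changes $c_J$ by
at most one. Hence for $x\subseteq\U$,
\[
H(x,B_J)=\min_{y\subseteq\U}\bigl(H(x,y)+c_J(y)\bigr)=c_J(x).
\]
These distances add up to $g(x)$. With the further base $\{\bigwedge\U\}$,
the total is $n+f(x)$.
\end{proof}

These bases can be exponentially long. If $K$ is given in CNF and we allow
more bases, the whole profile can be kept small.

\begin{proposition}\label{prop:cnf}
From a consistent CNF $K$ one can compute in polynomial time a Horn profile
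$E$ without new atoms such that $\Delta^{H,\otimes}_\top(E)\equiv K$ for all
$\otimes\in\{\Sigma,\GMax,\GMin\}$.
\end{proposition}
\begin{proof}
Consider a clause
$\neg p_1\vee\dots\vee\neg p_r\vee q_1\vee\dots\vee q_s$ of $K$, where we may
assume the atoms distinct. Let $\alpha=p_1\wedge\dots\wedge p_r$. For each
$j\le s$ take the $r+2$ bases
\[
\{p_1\wedge\dots\wedge p_{i-1}\to p_i\}\ \ (1\le i\le r),\qquad
\{\alpha\to q_j\},\qquad
\{\alpha\wedge q_i\to\neg q_j\mid i<j\}.
\]
Their distances from $x$ are $0$ or $1$. They add up to $0$ if
$x\models\alpha$ and $q_j$ is the first of $q_1,\dots,q_s$ in $x$, and to $1$
otherwise. If $r\ge1$, add the base $\{\neg\alpha\}$ once. The total is then
a constant plus $[x\text{ falsifies the clause}]$. Do this for every clause.
\end{proof}

\begin{proposition}\label{prop:wide}
If $\LL'$ is wide and $\otimes\in\{\Sigma,\GMax,\GMin\}$, then
$b^{\otimes}_{\LL'}(n,0)=O(n^2)$.
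\end{proposition}
\begin{proof}
By symmetry, assume that $\LL'$ contains all negative clauses. Order $\U$.
For $p\in\U$ and $1\le k\le n$, let $T_{p,k}$ consist of the sets
$x\setminus\{p\}$, where $p\in x$ and either $|x|>k$, or $x$ is a non-model
of size $k$ with first atom $p$. This family is upward closed. By
\eqref{eq:gate}, the distances to the bases $B(T_{p,k},\neg p)$ add up to
$|x|(|x|-1)+f(x)[x\ne\emptyset]$.

The bases $\{p\leftrightarrow q\}$, one for each pair of atoms, contribute
$|x|(n-|x|)$. Taking $n-1$ copies of each $\{p\}$ contributes
$(n-1)(n-|x|)$. The total is $n(n-1)+f(x)[x\ne\emptyset]$. If
$f(\emptyset)=1$, add the $2n$ bases that Proposition~\ref{prop:cnf} gives
for the clause $\bigvee\U$; they use only literals and negative clauses. All
distances are $0$ or $1$.
\end{proof}

\subsection{The Horn Fragment: Lower Bounds}

We first treat the KB of Example~\ref{ex:parity}, for which we get bounds
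that hold for any number of new atoms.

\begin{proposition}\label{prop:parity}
Let $n\ge3$ and let $\Mod(K)$ consist of the subsets of $\U$ of even size. A
Horn distribution of $K$, with any number of new atoms, has at least three
bases under $\Sigma$, and at least $\sqrt{(n-2)/2}$ under $\GMax$ or $\GMin$.
\end{proposition}
\begin{proof}
Let $(K_1,\dots,K_m)$ and $\mu$ distribute $K$. Every singleton in $2^{\U}$
is an intersection of two models of $K$, so it satisfies $\mu$. Let $\beta_i$
be the least model of $K_i$, so that $H(\emptyset,K_i)=|\beta_i|$.

Suppose that three atoms $p,q,r\in\U$ lie outside every $\beta_i$. For
$x\subseteq\{p,q,r\}$ we have $H(x,K_i)\ge|\beta_i|$, with equality exactly
when $x\cup\beta_i\in\Mod(K_i)$. Since $\{p,q\}$ and $\{p,r\}$ tie with
$\emptyset$, equality holds for both of them and all $i$. By closure under
intersection it holds for $\{p\}$. Then $\{p\}$ is selected, a contradiction.
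So the sets $\beta_i$ cover at least $n-2$ atoms of $\U$.

For $x\subseteq\beta_i\cap\U$ we have $H(x,K_i)=|\beta_i|-|x|$. Under
$\Sigma$, choose $i$ and $p\in\beta_i\cap\U$. Passing from $\emptyset$ to
$\{p\}$ lowers one distance by one and raises each of the others by at most
one. The sum has to increase, so $m\ge3$.

Under $\GMax$ or $\GMin$, all models of $K$ have the same multiset of $m$
distances. The even subsets of $\beta_i\cap\U$ show that it contains
$\lfloor|\beta_i\cap\U|/2\rfloor+1$ distinct values. Thus
$|\beta_i\cap\U|<2m$ for all $i$, and $n-2\le2m^2$.
\end{proof}

We turn to the linear bound. A Horn theory can be arbitrary on one layer of
$2^{\U}$. We show that its distance function carries only a constant number
of layers' worth of information, when each layer in a range of $\Omega(n)$
layers is measured relative to its own size. The difficulty is that distances
on one layer depend on models in higher layers, which are much larger.

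A \emph{closure system} is a family $\M\subseteq2^{\U}$ that contains $\U$
and is closed under intersection. Its members are \emph{closed}. Let
$\overline y$ be the least closed superset of $y$, and let
$e(y)=|\overline y\setminus y|$. In the rest of this subsection $n$ is
sufficiently large, and
\[
t=32,\qquad R=\lceil13\log_2n\rceil,\qquad N_j=\binom nj,\qquad
I=\{k\in\mathbb Z: n/5\le k\le n/4\}.
\]
We will use that
\begin{equation}\label{eq:binom}
N_{j+1}\le4N_j\ \text{ for } j\ge n/5,\qquad
N_{j-1}\le N_j/3\ \text{ for } j\le n/4.
\end{equation}
The \emph{weight} of a family $F\subseteq2^{\U}$ is
$w(F)=\sum_{x\in F}1/N_{|x|}$. Order $\U$ uniformly at random and let $X_j$
be the set of the first $j$ atoms. Then $w(F)=\sum_j\Pr[X_j\in F]$.

Fix a closure system $\M$. An index $j<\lfloor n/2\rfloor$ is a
\emph{$u$-rise} if $e(X_j)\le u<e(X_{j+1})$. A closed set $h$ with
$|h|\le n/3$ is \emph{fragile} if fewer than half of its supersets of size
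$|h|+t$ are closed. Let $Y_u$ be the family of all $y$ such that $e(y)=u$ and
$\overline y$ is fragile.

\begin{lemma}\label{lem:rise}
For $0\le u\le R$, the expected number of $u$-rises is at most $u+2$, and
$w(Y_u)\le4t(u+2)$.
\end{lemma}
\begin{proof}
Since $\overline{X_j}\subseteq\overline{X_{j+1}}$, a step with
$e(X_j)>u\ge e(X_{j+1})$ requires that $e(X_j)=u+1$ and that the added atom
lies in $\overline{X_j}$. For $j<\lfloor n/2\rfloor$ this has probability at
most $2(u+1)/n$. So the expected number of such steps is at most $u+1$. There
is one between any two $u$-rises, which proves the first claim.

Condition on $X_j=y\in Y_u$ and let $T=X_{j+t}\setminus y$. With probability
at least $1-tu/(n-j)\ge1/2$, the set $T$ is disjoint from $\overline y$.
Given this, $\overline y\cup T$ is a uniform superset of $\overline y$ of
size $|\overline y|+t$, so with probability more than $1/2$ it is not closed.
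In that case $e(X_{j+t})>u$, and one of $j,\dots,j+t-1$ is a $u$-rise. Each
rise is counted for at most $t$ values of $j$. Summing over $j$ gives
$w(Y_u)/4\le t(u+2)$.
\end{proof}

For $k\in I$ and $u\ge1$, let
$G_{k,u}=\{\overline y: |y|=k,\ e(y)=u\}$, and let $F_{k,u}$ consist of its
fragile members. The next lemma limits how much the higher layers matter to
layer $k$.

\begin{lemma}\label{lem:deep}
For $1\le u\le R$,
\[
\sum_{k\in I}|F_{k,u}|/N_k\le4t(u+2)^2(4/5)^u.
\]
For each $k\in I$, we have $\sum_{u>R}|G_{k,u}|=O(n^{-3}N_k)$.
\end{lemma}
\begin{proof}
For $h\in G_{k,u}$ choose $y$ of size $k$ with $\overline y=h$. Every set in
the interval $\{x: y\subseteq x\subseteq h\}$ has closure $h$, so the
intervals of distinct sets $h$ are disjoint. By \eqref{eq:binom}, the interval
has weight
\[
\sum_{s=0}^u\binom us\frac1{N_{k+s}}\ge\frac{(5/4)^u}{N_k}.
\]
For fixed $u$, the families $F_{k,u}$ lie in different layers, and their
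intervals lie in $Y_0\cup\dots\cup Y_u$. This union has weight at most
$4t(u+2)^2$ by Lemma~\ref{lem:rise}, giving the first claim. For fixed $k$,
the families $G_{k,u}$ also lie in different layers. The second claim thus
follows from $w(2^{\U})=n+1$ and $(5/4)^R\ge n^4$.
\end{proof}

Next we show that a sparse sample of closures decides membership in $\M$ on
the relevant layers, outside a family of bounded weight. Given
$S\subseteq2^{\U}$ and $n/10\le j\le n/3$, define two families of sets of
size $j$:
\begin{itemize}
\item $P_j$ consists of those that are intersections of closed members of $S$
of size $j+t$;
\item $Q_j$ consists of those $x\notin P_j$ such that
$\overline y\subseteq x$ for every $y\in S$ with $y\subseteq x$ and
$|y|=j-t$.
\end{itemize}
Every member of $P_j$ is closed, and every closed set of size $j$ lies in
$P_j\cup Q_j$.

\begin{lemma}\label{lem:container}
There is a family $S$ with $w(S)\le2(n+1)n^{2-t}$ such that every closed
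member of every $Q_j$ is fragile, and $\sum_jw(Q_j)\le13t$.
\end{lemma}
\begin{proof}
For the sets $x$ with $n/10\le|x|\le n/3$, consider the following families.
\begin{enumerate}
\item[(i)] If $x$ is closed and not fragile, then for each $p\notin x$, the
closed supersets of $x$ of size $|x|+t$ that avoid $p$.
\item[(ii)] The subsets $y\subseteq x$ of size $|x|-t$ with
$\overline y\not\subseteq x$, provided that they make up at least half of the
subsets of $x$ of that size.
\end{enumerate}
A family of type (i) has at least
$\bigl(\frac12-\frac t{n-|x|}\bigr)\binom{n-|x|}t$ members, and one of type
(ii) has at least $\frac12\binom{|x|}t$. Both numbers are $\Omega(n^t)$, and
there are at most $(n+1)2^n$ families. Put each set into $S$ independently
with probability $n^{2-t}$. A given family is missed with probability
$\exp(-\Omega(n^2))$, and by Markov's inequality the bound on $w(S)$ holds
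with probability at least $1/2$. So we can fix an $S$ that satisfies the
bound and meets all the families.

By (i), every closed non-fragile set of size $j$ lies in $P_j$. The closed
members of the $Q_j$ are therefore fragile, and have total weight at most
$w(Y_0)\le8t$.

By (ii), if $x\in Q_j$, then more than half of its subsets $y$ of size $j-t$
have $\overline y\subseteq x$. So the non-closed members of the $Q_j$ have
total weight at most
\[
2\sum_{n/10\le j\le n/3}
\Pr\bigl[X_j\notin\M\text{ and }\overline{X_{j-t}}\subseteq X_j\bigr].
\]
If $X_{j-t}$ is closed, the event implies a $0$-rise among $j-t,\dots,j-1$.
By Lemma~\ref{lem:rise}, this case contributes at most $2t$ to the sum. If
$X_{j-t}$ is not closed, a fixed atom of
$\overline{X_{j-t}}\setminus X_{j-t}$ must be among the next $t$ atoms. This
has probability at most $3t/(2n)$, so this case contributes at most $t/2$.
The total weight is at most $8t+2(2t+t/2)=13t$.
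\end{proof}

\begin{lemma}\label{lem:code}
There is an absolute constant $C$ with the following property. For each
$k\in I$ there is a map $\gamma_k$ from closure systems to a prefix-free set
of binary words, such that $\gamma_k(\M)$ determines $\overline y$ for all $y$
with $|y|\le k$, and for every $\M$,
\[
\sum_{k\in I}|\gamma_k(\M)|/N_k\le C.
\]
\end{lemma}
\begin{proof}
For each $\M$ fix $S$ as in Lemma~\ref{lem:container}, and order sets
lexicographically. The word $\gamma_k(\M)$ has four parts. In a list, each
item is preceded by a $1$ and the end is marked by a $0$. We bound the
contribution of each part to the displayed sum.

\emph{Part 1} lists the pairs $(y,\overline y)$ with $y\in S$ and
$|y|\le k+R+t$. It determines $P_j$ and $Q_j$ for $n/10\le j\le k+R$. Since
$4^R\le4n^{26}$, the number of pairs is at most
\[
w(S)\,N_{k+R+t}\le2(n+1)n^{-30}\,4^{R+t}N_k=O(n^{-3}N_k).
\]
Each takes $O(n)$ bits, so this part contributes $O(1/n)$.

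\emph{Part 2} has one bit, telling whether the set is closed, for each set of
size less than $n/10$ and each member of $Q_j$ with $j\le k$. By
\eqref{eq:binom}, it contributes at most
\[
\sum_{k\in I}\Bigl(\sum_{j<n/10}3^{j-k}
+\sum_{n/10\le j\le k}3^{j-k}w(Q_j)\Bigr)\le o(1)+\tfrac32\cdot13t.
\]

\emph{Part 3} specifies $G_{k,u}\cap Q_{k+u}$ for $1\le u\le R$. This family
is contained in $F_{k,u}$. Cut $Q_{k+u}$ into consecutive blocks of $8^u$
sets, the last possibly shorter. For each block, list the selected sets by
their $3u$-bit positions in the block. This takes at most
$1+8^{-u}|Q_{k+u}|+(3u+1)|F_{k,u}|$ bits. We have
$|Q_{k+u}|/N_k\le4^uw(Q_{k+u})$. By Lemmas~\ref{lem:deep}
and~\ref{lem:container}, the contribution is at most
\[
o(1)+\sum_{u\ge1}\Bigl(13t\,2^{-u}+4t(3u+1)(u+2)^2(4/5)^u\Bigr)=O(1).
\]

\emph{Part 4} lists the members of all $G_{k,u}$ with $u>R$. By
Lemma~\ref{lem:deep}, it contributes $O(1/n)$.

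A reader who knows $n$ and $k$ can parse the parts in order and recognize the
end, so the words form a prefix-free set. From the families $P_j$ and
Parts~2--4, the reader obtains a family of closed sets that includes every
closed set of size at most $k$ and every member of every $G_{k,u}$. This
family contains $\overline y$ whenever $|y|\le k$. Indeed, if
$|\overline y|>k$, then any set of size $k$ between $y$ and $\overline y$ has
closure $\overline y$. So $\overline y$ is the least member of the family
that contains $y$.
\end{proof}

We can now prove the central lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\delta>0$ such that, for every $a\ge0$ and
every aggregation function $\otimes$, all but a fraction $o(1)$ of the model
sets over $n$ atoms need at least $\delta n/(a+1)$ bases in any Horn
distribution w.r.t.\ $\Delta^{H,\otimes}$ with $a$ new atoms. The fraction
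tends to $0$ as $n\to\infty$, uniformly in $a$ and $\otimes$.
\end{theorem}
\begin{proof}
Let $B$ be a consistent Horn KB over $\U\cup A$. Call $y\subseteq\U$
\emph{extendable} if some model of $B$ contains it, and then let $\beta(y)$
be the least such model. For $x\subseteq\U$ and a model $\omega$ we have
$x\cap\omega\subseteq\beta(x\cap\omega)\subseteq\omega$, so
$\beta(x\cap\omega)$ is at least as near to $x$ as $\omega$ is. Hence
\begin{equation}\label{eq:down}
H(x,B)=\min\{H(x,\beta(y)) : y\subseteq x,\ y\text{ extendable}\}.
\end{equation}
Associate with $B$ the $a+2$ closure systems obtained by adding $\U$ to the
following families:
\begin{itemize}
\item the extendable sets;
\item the restrictions to $\U$ of the models of $B$;
\item for each $z\in A$, the subsets of $\U$ contained in some model that
omits $z$.
\end{itemize}
For $y\ne\U$, the closures of $y$ in these systems tell us, respectively,
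whether $y$ is extendable and, if it is, what $\beta(y)\cap\U$ is and which
new atoms lie in $\beta(y)$. By \eqref{eq:down}, their words under $\gamma_k$
determine $H(x,B)$ for all $x\subseteq\U$ of size $k$.

Suppose that $m$ Horn bases and a Horn constraint $\mu$ distribute $K$. List
the closure system $(\Mod(\mu)\cap2^{\U})\cup\{\U\}$ and then the $m(a+2)$
systems of the bases. Let $\Gamma_k$ be the concatenation of their words under
$\gamma_k$; it can be split uniquely into these words. If $K$ has a model of
size $k$, then its models of size $k$ are the best ones among the models of
$\mu$ of size $k$ in $2^{\U}$. They are therefore determined by $\Gamma_k$,
given $n$, $k$, $a$ and $\otimes$.

Now choose $\Mod(K)$ uniformly at random. Its $k$-th layer is uniform among
$2^{N_k}$ families, and fewer than $2^{N_k/2+1}$ words have length below
$N_k/2$. So with probability $1-o(1)$, for every $k\in I$ this layer is
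non-empty and is not the family decoded from any such word. For such a $K$,
every distribution satisfies, by Lemma~\ref{lem:code},
\[
\frac{|I|}2\le\sum_{k\in I}\frac{|\Gamma_k|}{N_k}
\le C\bigl(m(a+2)+1\bigr)\le3Cm(a+1).
\]
Since $|I|\ge n/20-1$, the theorem follows.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Every wide fragment other than $\LL$ is contained in Horn or dual Horn.
Without new atoms, these two are symmetric under exchanging true and false.
So part~1 follows from Theorem~\ref{thm:lower} and
Propositions~\ref{prop:upper} and~\ref{prop:wide}. Part~2 follows from
Propositions~\ref{prop:imp} and~\ref{prop:baff}, since $\Lits\subseteq\Imp$
and $p\vee q\vee r$ is not expressible in $\Imp$.

In part~3 the fragment is narrow, so Proposition~\ref{prop:count} gives the
lower bound. For $\GMax$ and $\GMin$ the upper bound is
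Proposition~\ref{prop:lits}. For $\Sigma$ it is
Proposition~\ref{prop:narrow}, whose hypothesis holds for every standard
fragment except the four in part~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
The upper bounds are Proposition~\ref{prop:upper}. The lower bounds follow
from Theorem~\ref{thm:lower}, Proposition~\ref{prop:parity}, and the fact
that profiles are non-empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
Part~1 is trivial for $\LL$, and otherwise follows from
Theorem~\ref{thm:class} and Propositions~\ref{prop:imp}
and~\ref{prop:baff}. For part~2, a standard fragment that is neither $\BAff$
nor contained in $\Horn$ contains all parity equations or all positive binary
clauses. Proposition~\ref{prop:simp} covers these fragments and excludes
$\BAff$. Proposition~\ref{prop:parity} excludes those contained in $\Horn$.
\end{proof}

\section{Conclusion}

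We have determined which standard fragments can store arbitrary knowledge
under Hamming-distance merging with $\Sigma$, $\GMax$ or $\GMin$, and which
can do so with polynomially many bases over the original alphabet.
Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
&\multicolumn{2}{c|}{no new atoms}&unlimited new atoms\\
fragment&$\Sigma$&$\GMax$, $\GMin$&$\Sigma$\\\hline
$\Lits$, $\Eq$, $\Imp$&$\infty$&$2^{\Theta(n)}$&$\infty$\\
$\BAff$&$\infty$&$2^{\Theta(n)}$&finite, $\ge2$\\
bounded negative clauses&$2^{\Theta(n)}$&$2^{\Theta(n)}$&finite, $\ge3$\\
bounded positive clauses, $\Krom$, $\Aff$&$2^{\Theta(n)}$&$2^{\Theta(n)}$&$1$\\
all negative clauses&$n^{\Theta(1)}$&$n^{\Theta(1)}$&finite, $\ge3$\\
all positive clauses&$n^{\Theta(1)}$&$n^{\Theta(1)}$&$1$\\
Horn&$\Theta(n)$&$\Theta(n)$&$3$\\
dual Horn&$\Theta(n)$&$\Theta(n)$&$1$\\\hline
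\end{tabular}
\caption{Worst-case number of bases for $n\ge3$ atoms. The fragments of
negative or positive clauses include literals and equivalences, and may
include implications. The $\Sigma$ entries for $\Lits$ and the last entry for
$\Krom$ are due to \cite{HMW16}.}
\label{tab:summary}
\end{table}

Three questions remain. For Horn bases under $\GMax$ and $\GMin$ with
unlimited new atoms, our bounds are $\Omega(\sqrt n)$ and $O(n)$. For the
wide fragments strictly inside Horn or dual Horn, without new atoms, they are
$\Omega(n)$ and $O(n^2)$. Finally, we have not characterized the individual
KBs that are Horn-simplifiable. Here atoms shared by all models matter:
revising the Horn base with models $\emptyset$, $\{q\}$, $\{p,u\}$,
$\{q,v\}$, $\{p,q,u\}$ by $u\wedge v$ gives $u\wedge v\wedge(p\vee q)$. So
Proposition~11 in the arXiv version of \cite{HMW16}, which we have not used,
needs a restriction on such atoms.

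\end{document}
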